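# HIDDEN JOINT AND SEPARATE CONVEXITY OF THE BREGMAN DISTANCE

Claude

*Autonomous unpublished manuscript*

The Bregman distance of the Burg entropy is not convex in its second variable, yet it is jointly convex in logarithmic coordinates. We ask which Bregman distances become convex when the midpoint is replaced by some other mean. Arbitrary means are allowed, so all changes of coordinates and all geodesic structures are covered.

For $C^3$ Legendre functions on $\mathbb R^N$ with positive definite Hessian, we characterize this hidden separate convexity by one explicit third-order inequality. If the function and its conjugate both have open domains, as self-concordant barriers do, then hidden separate and hidden joint convexity coincide. They occur exactly for direct sums of an *energy* and weighted *log-determinant barriers of symmetric cones*, up to affine changes, and the mean giving joint convexity is unique.

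We also settle the matrix power entropies of order $p\le 1$ and size at least two. A suitable mean exists precisely when $p\le-1$, $p=0$, or $\frac12\le p\le1$, although in the scalar case one always exists.

**Keywords:** Bregman distance, geodesic convexity, joint convexity, separate convexity, symmetric cone.

## 1. INTRODUCTION

Our standing assumption is that

$$\boxed{f \text{ is a Legendre function on } \mathbb R^N,\quad U:=\operatorname{int}\operatorname{dom}f,\quad f\in C^3(U),\quad H:=\nabla^2f\succ0 \text{ on } U.}$$

Thus $f$ is lower semicontinuous and convex, and $\|\nabla f(x)\|\to+\infty$ as $x$ approaches a boundary point of $U$. We write $x^*:=\nabla f(x)$, $U^*:=\operatorname{int}\operatorname{dom}f^*$, and

$$\boxed{D(x,y):=D_f(x,y):=f(x)-f(y)-\langle y^*,x-y\rangle\qquad(x,y\in U).}$$

A *mean* is any map $m:U\times U\to U$ with $m(x,x)=x$. No continuity or symmetry is required. A function $\psi$ is *$m$-convex* if $\psi(m(x,x'))\le\frac12\psi(x)+\frac12\psi(x')$ for all $x,x'$. We study two properties:

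- $D$ is *separately $m$-convex*: $D(\cdot,y)$ and $D(y,\cdot)$ are $m$-convex, for every $y\in U$;
- $D$ is *jointly $m$-convex*: $D\big(m(x,x'),m(y,y')\big)\le\frac12D(x,y)+\frac12D(x',y')$, for all $x,x',y,y'\in U$.

The second implies the first. If the property holds for some mean, we speak of *hidden* separate or joint convexity. Convexity in new coordinates $\Phi$, with $\Phi(U)$ convex, is the case $m(x,x')=\Phi^{-1}\big(\frac12\Phi(x)+\frac12\Phi(x')\big)$. Geodesic convexity gives the case where $m$ is a geodesic midpoint.

The arithmetic mean was treated by Bauschke and Borwein [3]. They proved that $D$ is jointly convex exactly when $H^{-1}$ is concave, and separately convex exactly when

$$\nabla H(x)(y-x)\preceq H(x),\quad\text{for all }x,y\in U.\tag{S}$$

They also noted that conjugation destroys these properties, and that the Burg entropy and the powers below one lack them. However, those powers give the $\alpha$-divergences, which are jointly convex in other coordinates (Amari [1]). Likewise, the distance induced by $-\ln\det$ is geodesically convex, by the calculus of Wiesel [20] and of Sra and Hosseini [17]. Each of these results concerns a mean chosen in advance. We know of no earlier test for whether a suitable mean exists.

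*Our aim is to decide when the nonconvexity of a Bregman distance can be removed by a change of mean.*

Section 2 contains the tools, and Section 3 gives examples on the line. In Section 4 we show that hidden separate convexity is equivalent to a self-dual version of (S). Section 5 contains the main result, the classification when $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are open. The functions found there are known from the classifications of self-scaled barriers (Hauser and Güler [8]) and of potentials with parallel third derivative (Hildebrand [9]). Those classifications start from identities satisfied by $f$, whereas we start from an inequality involving an unknown map. Section 6 treats spectral functions.

## 2. PRELIMINARIES

**Fact 2.1.** [16, Theorem 26.5] The map $\nabla f:U\to U^*$ is a bijection with inverse $\nabla f^*$. Consequently, $f^*$ satisfies our standing assumption, and

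$$D_f(x,y)=f(x)+f^*(y^*)-\langle x,y^*\rangle=D_{f^*}(y^*,x^*).\tag{1}$$

Means can be transported by $\nabla f$, so both hidden properties are invariant under conjugation. They are also invariant under affine changes of variable and addition of affine functions. We shall often use the *three-point identity* [5]

$$D(x,z)=D(x,y)+D(y,z)+\langle x-y,\,y^*-z^*\rangle.\tag{2}$$

**Lemma 2.2.** Let $A\subset U$ be compact and $c\in\mathbb R$. The points $z\in U$ with $D(z,a)+D(b,z)\le c$ for some $a,b\in A$ lie in a compact subset of $U$.

*Proof.* For some $\delta>0$, the function $f^*$ is bounded on the closed $\delta$-neighborhood of $\nabla f(A)$. By (1) and the Fenchel–Young inequality, $D(z,a)\ge\delta\|z\|-C$ for all $a\in A$ and some constant $C$. Hence $z$ stays bounded. Dually, $z^*$ stays bounded, so $z$ cannot approach the boundary of $U$. ☐

**Proposition 2.3.** Suppose $D$ is separately $m$-convex. If $U^*=\mathbb R^N$, then $m$ is the arithmetic mean. If $U=\mathbb R^N$, then $m(x,x')^*=\frac12(x^*+x'^*)$.

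*Proof.* Write $m=m(x,x')$. By (1), we have $\langle y^*,\frac12(x+x')-m\rangle\le\frac12f(x)+\frac12f(x')-f(m)$ for all $y^*\in U^*$. A linear function bounded above on $\mathbb R^N$ vanishes. The second statement is dual to the first. ☐

In these two cases, hidden convexity is therefore decided by applying [3] to $f$ or to $f^*$.

A *symmetric cone* is a homogeneous, self-dual, open convex cone. We need the following standard material.

**Fact 2.4.** [6, 11] The symmetric cones are the interiors $\Omega$ of the cones of squares of Euclidean Jordan algebras. Each such algebra is a direct sum of simple ideals. Let $e$ be its unit, $P$ its quadratic representation, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Then:

(i) $\nabla\ln\det x=x^{-1}$. Inversion reverses the order of $\Omega$, and its derivative at $x$ is $-P(x^{-1})$.

(ii) For $x,y\in\Omega$, the map $P(x)$ is self-adjoint and preserves $\Omega$. Moreover, $(P(x)y)^{-1}=P(x^{-1})y^{-1}$ and $\det P(x)y=(\det x)^2\det y$.

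(iii) The Hessian metric of $-\ln\det$ is complete and has nonpositive curvature. Its squared distance is $\sum\lambda^2$, where $e^\lambda$ runs through the eigenvalues of $P(y^{-1/2})x$. Its midpoint is the *geometric mean* $x\,\#\,y:=P(x^{1/2})\big(P(x^{-1/2})y\big)^{1/2}$.

**Fact 2.5.** Let $\varphi:\Omega\to\Omega'$ be a bijection between finite-dimensional open convex cones, ordered by their closures, which are assumed pointed.

(i) (Noll and Schäffer [15]; see [19, Theorem 2.3]) If $\varphi$ is positively homogeneous of degree $1$ and $x\le y\Leftrightarrow\varphi(x)\le\varphi(y)$, then $\varphi$ is linear.

(ii) (Walsh [19, Theorem 1.1 and Corollary 1.2]) If $\varphi$ is positively homogeneous of degree $-1$ and $x\le y\Leftrightarrow\varphi(y)\le\varphi(x)$, then $\Omega$ is symmetric.

## 3. HIDDEN CONVEXITY ON $\mathbb R$

Let $N=1$. A finite endpoint of $U$ makes $U^*$ unbounded on the same side. So, outside the cases of Proposition 2.3, we may normalize $f$ to have

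$$\boxed{U=(0,+\infty),\qquad U^*=(-\infty,0).}\tag{3}$$

Set $q:=-f'>0$, and define the *elasticity* $\varepsilon(x):=xf''(x)/q(x)$.

**Theorem 3.1.** Assume (3). Then $D$ is jointly convex in the coordinate $-f(x)$ if and only if $w\mapsto1/\varepsilon(1/w)$ is concave.

*Proof.* Put $s=-f(x)$ and $t=-f(y)$, so that $D=t-s+q(y)(x-y)$. Since $dx/ds=1/q(x)$ and $dq(x)/ds=-\varepsilon(x)/x$, we find

$$D_{ss}=\frac{q(y)\varepsilon(x)}{xq(x)^2}>0,\qquad D_{st}=-\frac{\varepsilon(y)}{yq(x)},\qquad D_{tt}=\frac{\varepsilon'(y)(1-x/y)+\varepsilon(y)x/y^2}{q(y)}.$$

Let $h(w):=\varepsilon(1/w)$, $w:=1/y$, and $w':=1/x$. The inequality $D_{ss}D_{tt}\ge D_{st}^2$ becomes

$$h(w)+h'(w)(w-w')\ge h(w)^2/h(w').$$

By [3, Lemma 3.2.(i)], this holds for all $w,w'>0$ exactly when $1/h$ is concave. ☐

**Example 3.2.** The functions $-\ln x$ and $-x^p/p$, where $0\ne p<1$, have constant elasticity. Their distances thus have hidden joint convexity, as mentioned in the introduction.

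**Example 3.3.** (Bose–Einstein entropy) Let $f(x)=x\ln x-(1+x)\ln(1+x)$. Its distance is not jointly convex; see [12, Remark 6]. But

$$\frac1{\varepsilon(1/w)}=\frac{(1+w)\ln(1+w)}{w}=\int_0^1\frac{1+w}{1+\tau w}\,d\tau$$

is concave. Hence $D$ is jointly convex when the entropy itself is the coordinate.

**Remark 3.4.** The two hidden properties differ in general. Let $f=x\ln x+f_0$, where $f_0$ is the function of [3, Example 3.13], for which $f_0''(x)=x^{-1/2}e^{-\mathrm{Si}(x)/2}$. Then $D_f$ is a sum of separately convex distances, and $U^*=\mathbb R$. At $x=2\pi n$ with $n$ large,

$$f''''(x)=2x^{-3}+f_0''(x)\big(-\tfrac1{2x}+O(x^{-2})\big)<0.$$

So $f''$ is not convex, and $1/f''$ is not concave. By Proposition 2.3, no mean gives joint convexity.

## 4. HIDDEN SEPARATE CONVEXITY IN GENERAL

For $x\in U$, let $\gamma_x$ and $\gamma_x^*$ be the gauges of $U-x$ and $U^*-x^*$:

$$\gamma_x(u):=\inf\{t>0:x+u/t\in U\},\qquad\gamma^*_x(w):=\inf\{t>0:x^*+w/t\in U^*\}.$$

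Let $\Psi$ be the family of functions

$$\psi_{a,b,\mu}(z):=D(z,a)+\mu D(b,z),\qquad a,b\in U,\ \mu>0.$$

For $\mu=1$, these occur in the centroid problem of Nielsen and Nock [14]. As in their work, (1) shows that a convex combination $\sum\theta_i\psi_{a_i,b_i,\mu_i}$ equals $\psi_{a,b,\mu}$ plus a constant, where

$$a^*=\sum\theta_ia_i^*,\qquad\mu=\sum\theta_i\mu_i,\qquad b=\mu^{-1}\sum\theta_i\mu_ib_i.$$

By Lemma 2.2, every $\psi\in\Psi$ has compact sublevel sets and attains its minimum. Its derivatives are

$$\nabla\psi(z)=z^*-a^*+\mu H(z)(z-b),\qquad\nabla^2\psi(z)=(1+\mu)H(z)-\mu\nabla H(z)(b-z).\tag{4}$$

**Theorem 4.1.** These conditions are equivalent:

(i) $D$ is separately $m$-convex for some mean $m$.

(ii) For all $x\in U$ and $v\in\mathbb R^N$ there is $k\in\mathbb R^N$ such that, with $h:=\langle H(x)v,v\rangle$ and $c:=(\nabla H(x)v)v$,

$$\langle y^*-x^*,k\rangle\le h\quad\text{and}\quad\langle y-x,H(x)k+c\rangle\le h,\quad\text{for all }y\in U.$$

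(iii) For all $x\in U$ and $u\in\mathbb R^N$,

$$\nabla H(x)u\preceq\big(\gamma_x(u)+\gamma^*_x(-H(x)u)\big)H(x).\tag{S*}$$

(iv) Every $\psi\in\Psi$ has exactly one critical point.

*Proof.* "(i)⇒(ii)": For small $r>0$, let $x_\pm:=x\pm rv$ and $m_r:=m(x_+,x_-)$. Write down the $m$-convexity of $D(\cdot,y)$ and of $D(y,\cdot)$, and expand each term by (2) with middle point $x$. Dropping the nonnegative terms $D(m_r,x)$ and $D(x,m_r)$ gives

$$\begin{aligned}\langle y^*-x^*,\,x-m_r\rangle&\le\tfrac12D(x_+,x)+\tfrac12D(x_-,x),\\ \big\langle y-x,\ \tfrac12(x_+^*+x_-^*)-m_r^*\big\rangle&\le\tfrac12D(x,x_+)+\tfrac12D(x,x_-).\end{aligned}$$

Both right sides are independent of $y$ and equal $\frac12r^2h+o(r^2)$. Since $U^*-x^*$ is a neighborhood of $0$, the first inequality shows that $2(x-m_r)/r^2$ is bounded. Let $k$ be its limit along a sequence $r\to0$. Along that sequence,

$$\tfrac12(x_+^*+x_-^*)-m_r^*=\tfrac12r^2\big(c+H(x)k\big)+o(r^2).$$

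Divide both inequalities by $r^2/2$ and pass to the limit.

"(ii)⇒(iii)": By the symmetry of the third derivative,

$$\langle(\nabla H(x)u)v,v\rangle=\langle u,H(x)k+c\rangle+\langle-H(x)u,k\rangle\le\big(\gamma_x(u)+\gamma_x^*(-H(x)u)\big)h.$$

"(iii)⇒(iv)": Let $z$ be critical for $\psi_{a,b,\mu}$, and put $u:=b-z$. Then $z+u\in U$ and $z^*-\mu H(z)u=a^*\in U^*$. These sets are open, so $\gamma_z(u)<1$ and $\gamma_z^*(-H(z)u)<1/\mu$. Now (4) and (S\*) give $\nabla^2\psi(z)\succ0$. Thus all critical points of all members of $\Psi$ are nondegenerate.

Define $a_t\in U$ by $a_t^*=(1-t)b^*+ta^*$. Let $Z$ be the set of $(t,z)\in[0,1]\times U$ such that $z$ is critical for $\psi_{a_t,b,\mu}$. On $Z$ we have $\langle b-z,z^*-a_t^*\rangle\ge0$ by (4). Hence, by (2),

$$D(b,z)+D(z,a_t)\le D(b,a_t).$$

By Lemma 2.2, $Z$ is compact. The implicit function theorem then shows that the number of critical points is finite and locally constant in $t$. For $t=0$, the last inequality leaves only $z=b$. So the number is one.

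"(iv)⇒(i)": Fix $x\ne x'$, and put $\hat\psi:=\psi-\frac12\psi(x)-\frac12\psi(x')$ for $\psi\in\Psi$. We claim that the compact sets $\{\hat\psi\le0\}$ have a common point. It suffices to treat finitely many functions $\psi_1,\dots,\psi_n$.

For $\theta$ in the unit simplex, let $V(\theta):=\min_U\sum\theta_i\hat\psi_i$. Testing at $x$ and $x'$ shows that $V\le0$. By (iv), the minimizer $z(\theta)$ is unique. It lies in the compact set $\bigcup_i\{\hat\psi_i\le0\}$, so $z(\cdot)$ and $V$ are continuous.

Choose $\theta$ maximizing $V$. For a vertex $e_i$ of the simplex and $0<s<1$, let $\theta_s:=(1-s)\theta+se_i$. Then

$$V(\theta)\ge V(\theta_s)\ge(1-s)V(\theta)+s\,\hat\psi_i(z(\theta_s)).$$

Hence $\hat\psi_i(z(\theta_s))\le V(\theta)\le0$. Letting $s\to0$ gives $\hat\psi_i(z(\theta))\le0$ for every $i$, which proves the claim.

Take $m(x,x')$ to be a common point, and set $m(x,x):=x$. Every $\psi_{a,b,\mu}$ is then $m$-convex. Letting $\mu\to0$ shows that $D(\cdot,a)$ is $m$-convex. Dividing by $\mu$ and letting $\mu\to+\infty$ does the same for $D(b,\cdot)$. ☐

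The last implication is in the spirit of invexity [7], but it produces a midpoint rather than a direction. When $U^*=\mathbb R^N$, we have $\gamma_x^*=0$, and (S\*) reduces to (S).

**Corollary 4.2.** Assume $N=1$ and (3). Then $D$ has hidden separate convexity if and only if $f''$ is nonincreasing and $\varepsilon$ is nondecreasing.

*Proof.* For $u=1$, (S\*) reads $f'''\le0$. For $u=-1$, it reads $-f'''\le(1/x+f''/q)f''$, which is $\varepsilon'\ge0$. ☐

The limiting case $\varepsilon'=0$ consists, up to positive factors and additive constants, of the functions in Example 3.2. They play the part that the Boltzmann–Shannon entropy plays in [3, Remark 3.10].

## 5. THE CASE OF OPEN DOMAINS

On the whole real line, separate convexity already forces a quadratic [3, Corollary 3.7]. The counterpart for arbitrary means rests on the following lemma.

**Lemma 5.1.** Suppose $D$ has hidden separate convexity and $\operatorname{dom}f^*$ is open. Then $z^*-H(z)(U-z)\subseteq U^*$ for every $z\in U$.

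*Proof.* Fix $b\in U$ and put $w_\mu:=z^*+\mu H(z)(z-b)$. Suppose $0<\mu<1$ and $w_\mu=a^*\in U^*$. By (4) and Theorem 4.1.(iv), $z$ minimizes $\psi:=\psi_{a,b,\mu}$. By (2),

$$\psi(y)-\mu D(b,a)=(1-\mu)D(y,a)+\mu\langle y^*-a^*,y-b\rangle.$$

At $y=(1-\mu)a+\mu b$ we have $\mu(y-b)=(1-\mu)(a-y)$, so the right side equals $-(1-\mu)D(a,y)\le0$. It is therefore nonpositive at $y=z$ as well. By (1), this says

$$(1-\mu)\big(f(z)+f^*(w_\mu)-\langle z,w_\mu\rangle\big)\le\mu^2\langle H(z)(z-b),z-b\rangle.$$

Suppose $w_\mu$ first leaves $U^*$ at some $\mu_0<1$. The last bound and lower semicontinuity give $w_{\mu_0}\in\operatorname{dom}f^*=U^*$, a contradiction. Hence $w_\mu\in U^*$ for all $\mu\in[0,1)$. Since $U$ is open, every point of $U-z$ has the form $\mu(b-z)$ with $b\in U$ and $0\le\mu<1$. ☐

### THE CLASSIFICATION

**Theorem 5.2.** Suppose $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are open. Then these conditions are equivalent:

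(i) $D$ is jointly $m$-convex for some mean $m$.

(ii) $D$ is separately $m$-convex for some mean $m$.

(iii) After an invertible affine change of variables and the addition of an affine function, $U=\mathbb R^{N_0}\times\Omega_1\times\dots\times\Omega_n$ and

$$f(x_0,x_1,\dots,x_n)=\tfrac12\|x_0\|^2-\sum_{j=1}^nc_j\ln\det x_j.\tag{5}$$

Here $N_0,n\ge0$, each $\Omega_j$ is an irreducible symmetric cone, and each $c_j>0$.

*Proof.* "(i)⇒(ii)": Take $y=y'$, and then $x=x'$.

"(ii)⇒(iii)": Lemma 5.1, applied to $f$ and to $f^*$, yields

$$U^*-z^*=-H(z)(U-z),\quad\text{for all }z\in U.\tag{6}$$

Let $K$ and $K_*$ be the recession cones of $\operatorname{cl}U$ and $\operatorname{cl}U^*$. Then

$$H(z)K=-K_*,\quad\text{for all }z\in U.\tag{7}$$

*Step 1: the energy splits off.* Let $L:=K\cap-K$ and $L_*:=K_*\cap-K_*$. By (7), $H(z)L=L_*$. So the fixed subspace $L_*^\perp$ is the $H(z)$-orthogonal complement of $L$, for every $z$. In linear coordinates adapted to this splitting, $U=L\times U_1$ and the mixed second derivatives vanish. Thus $f=f_0\oplus f_1$.

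For $u\in L$, both gauges in (S\*) vanish. Applying (S\*) to $\pm u$ gives $\nabla H(z)u=0$, so $f_0$ is a positive definite quadratic. The function $f_1$ inherits the standing assumption and (6). We may therefore assume that $K$ and $K_*$ are pointed.

*Step 2: both domains are cones.* If $\langle w,\cdot\rangle$ is bounded above on $U$, then $f^*(y^*+tw)<+\infty$ for all $y\in U$ and $t\ge0$, so $w\in K_*$. Such vectors $w$ are dense in the polar cone $K^\circ$ [16, Corollary 14.2.1]. Hence $K^\circ\subseteq K_*$, and dually $K_*^\circ\subseteq K$. In particular, $K$ and $K_*$ have interior points.

Integrating (7) along segments in $U$, and its inverse along segments in $U^*$, gives

$$z-y\in K\iff y^*-z^*\in K_*\qquad(y,z\in U).\tag{8}$$

Fix $z\in U$ and $u\in\operatorname{int}K$, and let $z_l:=z+lu$ for $l\in\mathbb N$. By (8), all $z_l^*$ lie in $(z^*-K_*)\cap\operatorname{cl}U^*$. This closed convex set has recession cone $\{0\}$, so it is compact. Let $w$ be a cluster point of $(z_l^*)$.

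For any $y\in U$, we have $z_l-y\in K$ for large $l$, whence $y^*\in w+K_*$ by (8). Thus $U^*\subseteq w+K_*\subseteq\operatorname{cl}U^*$, that is, $U^*=w+\operatorname{int}K_*$. Dually, $U$ is a translate of $\operatorname{int}K$. We normalize so that $U=\operatorname{int}K$ and $U^*=\operatorname{int}K_*$.

*Step 3: the cone is symmetric.* Now (6) reads $U^*-z^*=U^*+H(z)z$. Comparing vertices gives $H(z)z=-z^*$. Therefore $t\nabla f(tz)$ is constant in $t>0$. Together with (8), this shows that $-\nabla f:U\to-U^*$ satisfies the hypotheses of Fact 2.5.(ii). So $U$ is a symmetric cone.

*Step 4: identification of $f$.* Pass to the trace inner product of the associated Jordan algebra. This only composes $\nabla f$ with a linear isomorphism. By Facts 2.4.(i) and 2.5.(i), the map $x\mapsto-\nabla f(x^{-1})$ is linear. Call it $A$, so that

$$\nabla f(x)=-Ax^{-1},\qquad H(x)=AP(x^{-1}).$$

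Then $A=H(e)$ is self-adjoint and positive definite. Since every $H(x)$ is self-adjoint, $A$ commutes with $P(y)$ for all $y\in U$. The derivative of $P$ at $e$ in direction $y$ is twice the multiplication by $y$, so $A$ commutes with all multiplications. Its eigenspaces are therefore ideals. Hence $A$ is a scalar $c_j>0$ on each simple ideal, and integration gives (5).

"(iii)⇒(i)": We adapt the familiar matrix argument [17, 20]. It suffices to treat each summand of (5). The arithmetic mean works for the energy. For $f=-\ln\det$,

$$D(x,y)=\langle x,y^{-1}\rangle-\ln\det x+\ln\det y-\operatorname{tr}e,$$

and $\ln\det(x\#x')=\frac12\ln\det x+\frac12\ln\det x'$. Decompose $P(x^{-1/2})x'$ and $P(y^{-1/2})y'$ spectrally. By Fact 2.4.(ii), we obtain $p_i,q_l\in\operatorname{cl}\Omega$ and $\alpha_i,\beta_l>0$ with

$$\begin{aligned}x&=\textstyle\sum p_i,&x'&=\textstyle\sum\alpha_ip_i,&x\#x'&=\textstyle\sum\sqrt{\alpha_i}\,p_i,\\ y^{-1}&=\textstyle\sum q_l,&y'^{-1}&=\textstyle\sum\beta_lq_l,&(y\#y')^{-1}&=\textstyle\sum\sqrt{\beta_l}\,q_l.\end{aligned}$$

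Since $\langle p_i,q_l\rangle\ge0$ and $\sqrt{\alpha_i\beta_l}\le\frac12(1+\alpha_i\beta_l)$, the distance $D$ is jointly $\#$-convex. ☐

**Remark 5.3.** Neither openness assumption can be dropped, as $x\ln x-x$ and its conjugate $\exp$ show. Both hold for nondegenerate strongly self-concordant functions [13, Theorem 2.4.1]. They thus hold for every self-concordant barrier of a convex set containing no line.

**Example 5.4.** (Normal distributions) The Kullback–Leibler divergence between normal laws $\mathcal N(u,X-uu^T)$ is the Bregman distance of $f(u,X)=-\frac12\ln\det(X-uu^T)$. The function $2f$ is an affine restriction of $-\ln\det$, so Remark 5.3 applies. Every $(u,uu^T)$ is an extreme point of $\operatorname{cl}U$, whereas the closure of a domain in Theorem 5.2.(iii) has at most one. Hence *no parametrization or geodesic structure makes this divergence separately convex*. If either the expectation or the covariance is fixed, it has hidden joint convexity.

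### UNIQUENESS OF THE MEAN

**Theorem 5.5.** Let $f$ be given by (5). The only mean for which $D$ is jointly $m$-convex is

$$m(x,x')=\big(\tfrac12(x_0+x_0'),\ x_1\#x_1',\ \dots,\ x_n\#x_n'\big).$$

In particular, the matrix geometric mean is the only idempotent operation that makes the distance of $-\ln\det$ jointly convex.

*Proof.* By Fact 2.4.(iii), the Hessian metric makes $U$ a Hadamard manifold whose midpoint is the displayed mean. Let $d$ be its distance. Each eigenvalue $e^\lambda$ of $P(y_j^{-1/2})x_j$ contributes $c_j\lambda^2$ to $d(x,y)^2$ and $c_j(e^\lambda-1-\lambda)$ to $D(x,y)$. Hence $D=(\frac12+o(1))d^2$, uniformly, as either $D$ or $d$ tends to $0$.

Suppose $D$ is jointly $m$-convex. Divide the geodesics from $x$ to $y$ and from $x'$ to $y$ into $l$ equal parts, and apply $m$ to corresponding points. This gives a chain from $m(x,x')$ to $m(y,y)=y$. Estimate each link by joint $m$-convexity, add the lengths, and let $l\to\infty$. The result is

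$$d(m(x,x'),y)^2\le\tfrac12d(x,y)^2+\tfrac12d(x',y)^2.\tag{9}$$

Let $z$ be the midpoint of $x\ne x'$. Using the Riemannian inner product at $z$, write $x=\exp_z(-rv)$ and $x'=\exp_z(rv)$ with $\|v\|=1$, and write $m(x,x')=\exp_z\xi$. We must show that $\xi=0$.

For a unit vector $w$ and $R\ge2r$, put $y_R:=\exp_z(Rw)$. Nonpositive curvature gives

$$d(\exp_z\xi,y_R)\ge\|\xi-Rw\|\ge R-\langle\xi,w\rangle.$$

Also $d(x,y_R)\le R-2r+d(x,y_{2r})$, and likewise for $x'$. Insert these bounds in (9) and let $R\to\infty$:

$$-\langle\xi,w\rangle\le\beta(w):=\tfrac12d\big(x,\exp_z(2rw)\big)+\tfrac12d\big(x',\exp_z(2rw)\big)-2r.$$

Since $\beta(\pm v)=0$, we get $\langle\xi,v\rangle=0$. Thus $\beta+\langle\xi,\cdot\rangle$ attains its minimum over the unit sphere at $v$. At $\exp_z(2rv)$, the gradients of $d(x,\cdot)$ and $d(x',\cdot)$ are radial from $z$. By the Gauss lemma, $\beta$ is stationary at $v$. So $\xi$ is also orthogonal to $v^\perp$, and $\xi=0$. ☐

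A related use of first variations to extract rigidity from convexity appears in Ivanov and Lytchak [10].

## 6. SPECTRAL FUNCTIONS

Bauschke and Borwein asked whether joint convexity passes from a symmetric function to its spectral function [3, Open Problem 6.6]. Virosztek [18] gave a negative answer. We now show that the transfer fails for hidden convexity as well, and we locate the failure exactly among the powers.

On the positive definite real $n$-by-$n$ matrices, let

$$F_p(X):=-\tfrac1p\operatorname{tr}X^p\quad(0\ne p<1),\qquad F_0(X):=-\ln\det X,\qquad F_1(X):=\operatorname{tr}(X\ln X-X).$$

The lower semicontinuous hulls of these functions satisfy the standing assumption. The distances of their separable counterparts all have hidden joint convexity, by Example 3.2 and [3].

**Theorem 6.1.** Let $n\ge2$ and $p\le1$. For $D_{F_p}$, hidden joint and hidden separate convexity are each equivalent to

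$$p\in(-\infty,-1]\cup\{0\}\cup[\tfrac12,1].$$

*Proof.* Theorem 5.2 covers $p=0$, and Lindblad's theorem [3, Theorem 6.4] covers $p=1$. For the other values, $F_p^*(-Y)=F_{p/(p-1)}(Y)$. The map $p\mapsto p/(p-1)$ sends $(0,1)$ onto $(-\infty,0)$ and $[\frac12,1)$ onto $(-\infty,-1]$. So we may assume $0<p<1$.

*Sufficiency.* Let $\alpha:=1/p\in(1,2]$, $S:=X^p$, and $T:=Y^p$. Then

$$D_{F_p}(X,Y)=\operatorname{tr}(S^\alpha T^{1-\alpha})-\alpha\operatorname{tr}S+(\alpha-1)\operatorname{tr}T.$$

Ando's theorem [2] states that the first term is jointly convex in $(S,T)$ for $1\le\alpha\le2$.

*Necessity.* Assume hidden separate convexity. Let $r:=1-p\in(0,1)$ and $g(t):=t^{-r}$, so that $\nabla F_p(X)=-g(X)$. Apply Theorem 4.1.(ii) at

$$X=\operatorname{diag}(1,s,\dots,s),\qquad v=e_1e_1^T+e_1e_2^T+e_2e_1^T,$$

and put $M:=-(H(X)k+c)$. Since $U$ and $-U^*$ are the positive definite cone, the two inequalities in that condition give

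$$k\succeq0,\qquad\operatorname{tr}(X^{-r}k)\le h,\qquad M\succeq0,\qquad\operatorname{tr}(XM)\le h.$$

In particular, $k_{11}\le h$ and $M_{11}\le h$. The divided-difference formulas for derivatives of matrix functions [4, Section V.3] give

$$h=r-2g[1,s],\qquad M_{12}=g[1,s]\,k_{12}+2g[1,1,s],\qquad M_{22}=2g[1,s,s]-rs^{-r-1}k_{22}.$$

As $s\to+\infty$,

$$s\,g[1,s]\to-1,\qquad s\,g[1,1,s]\to r,\qquad s^2g[1,s,s]\to1.$$

Hence $h\to r$ and $\limsup s^2M_{22}\le2$. From $M_{22}\ge0$ we get $k_{22}=O(s^{r-1})$, so $k_{12}^2\le k_{11}k_{22}\to0$. Consequently $sM_{12}\to2r$. Finally, $M_{12}^2\le M_{11}M_{22}$ yields $4r^2\le2r$, that is, $p\ge\frac12$. ☐

Thus no change of mean extends the range $\alpha\le2$ of Ando's theorem for these distances, even for separate convexity. The log-determinant is an isolated case.

Our results characterize hidden separate convexity for every $f$ satisfying the standing assumption. They characterize hidden joint convexity when one of the two domains is the whole space, when both are open, and for the powers above. The remaining cases lead to a question.

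**Open Problem 6.2.** *Is there a criterion for hidden joint convexity, comparable to* (S\*), *that requires no assumption on the domains?*
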